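# EXACT CONVERGENCE FACTORS FOR SUMS OF LIPSCHITZ MAPPINGS AND GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ Lipschitz mappings on an infinite-dimensional Hilbert space whose constants have sum less than one. We study deterministic methods that approximate the fixed point of their sum by evaluating one mapping at a time. If all constants equal $\theta$, the optimal convergence factor per evaluation, over all adaptive methods, is the root $\rho\in(0,1)$ of $\rho^m=\theta(1+\rho^2+\dots+\rho^{2m-2})$. For two mappings with constants $\theta_1,\theta_2$, we find the optimal factor for every integer ratio between the numbers of evaluations. For any constants and any prescribed order of evaluation, we express the minimax error exactly through a concave program. For generalized variational inequalities satisfying the two Lipschitz estimates used by Qing, with $\theta_1+\theta_2<1$, the factor $\theta_1+\theta_2$ can be lowered to $\max\{\theta_1/(1-\theta_2),\theta_2/(1-\theta_1)\}$ and no further.

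**Keywords.** Fixed point; Variational inequality; Relaxed cocoercive mapping; Incremental method; Lower bound.

## 1. Introduction and preliminaries

In what follows, $H$ is an infinite-dimensional real Hilbert space and $P_C$ is the projection onto a nonempty closed convex set $C\subset H$. For $T_1,T_2:C\to H$ and $\lambda>0$, Qing [1] studied the problem of finding $u\in C$ with
$$\langle u-T_1u+\lambda T_2u,\,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
Its solutions are the fixed points of $P_C(T_1-\lambda T_2)$. In [1], the mappings $T_1,T_2$ are relaxed cocoercive and Lipschitz, and a viscosity iteration is used to find a solution that is also fixed by a given nonexpansive mapping. The hypotheses on $T_1,T_2$ enter the proof only through the following consequence:
$$I-T_1\ \text{is }\theta_1\text{-Lipschitz},\qquad I-\lambda T_2\ \text{is }\theta_2\text{-Lipschitz},\tag{1.2}$$
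with explicit constants satisfying $\theta_1+\theta_2\le1$. If $\theta_1+\theta_2<1$, Picard's iteration reduces the error by the factor $\theta_1+\theta_2$ at the cost of one evaluation of each mapping. We ask for the best factor obtainable at that cost.

We pose the question for any number of mappings. Fix $\theta_1,\dots,\theta_m>0$ with $q=\sum_i\theta_i<1$. A *system* consists of $\theta_i$-Lipschitz mappings $G_i:H\to H$. Its *solution* is the unique point with
$$x^*=G_1x^*+\dots+G_mx^*.$$
A *method* with $N$ evaluations selects, for $k=0,\dots,N-1$, an index $i_k$ and a point $x_k$, and receives $y_k=G_{i_k}x_k$. It then returns a point $x_N$. Each choice is an arbitrary deterministic function of the values already received. The word $\omega=(i_0,\dots,i_{N-1})$ is the *order* of evaluation. For a nonempty set $\Omega$ of such words, put
$$\mathcal E(\Omega)=\inf\ \sup\ \|x_N-x^*\|.$$
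The infimum is over methods whose order always lies in $\Omega$, and the supremum is over systems with $\|x^*\|\le1$.

For a single mapping, the theory is well developed. Lower bounds go back to Nemirovsky [2], and Park and Ryu [3] found the exact optimal residual; see also [4]. For several mappings, the closest deterministic method known to us is that of Mokhtari, Gürbüzbalaban and Ribeiro [5]. Their estimate, stated for gradient steps with a common constant $\theta$, gives the factor $\gamma$ per evaluation, where
$$\gamma^m=\theta(1+\gamma+\dots+\gamma^{m-1}).$$
Woodworth and Srebro [6] found the order of the deterministic complexity of minimizing a sum of convex functions, up to a logarithmic term. For randomized methods for sums of monotone operators, see [7,8].

We show that, for equal constants, the exact optimal factor is the root $\rho\in(0,1)$ of
$$\rho^m=\theta(1+\rho^2+\dots+\rho^{2m-2}).\tag{1.3}$$
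With $\rho=e^{-s}$, this equation reads
$$\frac{e^s}{m}\sum_{p=1}^m\cosh\big((m+1-2p)s\big)=\frac1q.\tag{1.4}$$
The left side increases from $1$ to $\infty$, so the root exists and is unique. It satisfies $\rho<\gamma$ for $m\ge2$.

The main difficulty is to lose nothing against a method that chooses its order adaptively. As in [6], our example is built while the method runs. We start from an example for the cyclic order and rearrange the parts that the method has not yet seen. We also treat two unequal constants, which answers the question about (1.1), and arbitrary constants in a prescribed order.

We need three lemmas. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$ and let $E_d=\operatorname{span}\{e_j:j<d\}$. The first lemma is a form of the classical resisting oracle argument [2,6].

**Lemma 1.1.** *Suppose that to each $\omega\in\Omega$ there correspond integers $0=d_0\le\dots\le d_N$ and a system $(G_i^\omega)$ on $\ell^2$ whose solution satisfies $\|x^\omega\|\le1$. Assume, for every $k<N$, that*

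(i) *$G^\omega_{i_k}(E_{d_k})\subset E_{d_{k+1}}$;*

(ii) *$d_{k+1}$ and the restriction of $G_{i_k}^\omega$ to $E_{d_k}$ depend only on $i_0,\dots,i_k$.*

*Then $\mathcal E(\Omega)\ge\min_{\omega\in\Omega}\operatorname{dist}(x^\omega,E_{d_N})$. If the $G_i^\omega$ are affine, this bound already holds for affine systems.*

**Proof.** Fix a method. Suppose that orthonormal vectors $v_j\in H$, $j<d_k$, have been chosen and that the method selects $(i_k,x_k)$. Extend the orthonormal family by vectors $v_j$, $d_k\le j<d_{k+1}$, orthogonal to $x_0,\dots,x_k$. Answer with the image of
$$G^\omega_{i_k}\Big(\sum_{j<d_k}\langle x_k,v_j\rangle e_j\Big)$$
under $e_j\mapsto v_j$. This is well defined by (i) and (ii). When $x_N$ has been returned, choose the remaining $v_j$ orthogonal to $x_0,\dots,x_N$.

Let $\omega$ be the resulting order and let $V$ be the isometry with $Ve_j=v_j$. Then $V^*x_k\in E_{d_k}$ for all $k\le N$. Hence the answers are those of the system $VG_i^\omega V^*$, whose solution is $Vx^\omega$. Finally,
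$$\|x_N-Vx^\omega\|\ge\|V^*x_N-x^\omega\|\ge\operatorname{dist}(x^\omega,E_{d_N}).\qquad\square$$

The second lemma is a version of Lance's interpolation theorem for nest algebras [9].

**Lemma 1.2.** *Let $X_1\subset\dots\subset X_n$ and $Y_1\subset\dots\subset Y_n$ be closed subspaces of $\ell^2$. If $\operatorname{dist}(y,Y_l)\le\theta\operatorname{dist}(x,X_l)$ for all $l$, then there is an affine $\theta$-Lipschitz mapping $G$ with $Gx=y$ and $G(X_l)\subset Y_l$ for all $l$.*

**Proof.** Put $X_{n+1}=Y_{n+1}=\ell^2$. Let $x_l$ and $y_l$ be the projections of $x$ and $y$ onto $X_{l+1}\ominus X_l$ and $Y_{l+1}\ominus Y_l$. Let $\hat x_l,\hat y_l$ be their normalizations, with $\hat0=0$. Set
$$c_l=\big(\theta^2\operatorname{dist}(x,X_l)^2-\operatorname{dist}(y,Y_l)^2\big)^{1/2}.$$
The vectors $(\theta\|x_l\|,c_{l+1})$ and $(\|y_l\|,c_l)$ have equal length, so a plane rotation $O_l$ takes the first to the second. For $z\in\ell^2$, put $b_{n+1}=0$ and define
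$$(a_l,b_l)=O_l\big(\theta\langle z,\hat x_l\rangle,b_{l+1}\big)\quad(l=n,\dots,1),\qquad Gz=P_{Y_1}y+\sum_la_l\hat y_l.$$
The $a_l$ are linear in $z$, and $\sum_l a_l^2\le\theta^2\|z\|^2$. For $z=x$ we get $a_l=\|y_l\|$, so $Gx=y$. For $z\in X_l$ we get $a_j=0$ for all $j\ge l$, so $Gz\in Y_l$. $\square$

The third lemma supplies all our upper bounds. Its proof uses the idea of estimate functions [10]. Fix an order $\omega$ and weights $t=(t_0,\dots,t_{N-1})\ge0$. For $0\le k\le N$, put
$$w_i(k)=\sum_{j<k,\ i_j=i}t_j,\qquad a_k=\sum_i\theta_i^2w_i(k),\qquad h_k=\Big(\sum_i\frac1{w_i(k)}\Big)^{-1},$$
where $h_k=0$ if some $w_i(k)$ vanishes. Put $A_k=1+h_k-a_k$. We call $t$ *admissible* if
$$a_{k+1}\le1+h_k,\qquad0\le k<N.\tag{1.5}$$
This is equivalent to $t_k\theta_{i_k}^2\le A_k$ for $k<N$. Since $h_N\ge h_{N-1}$, it also gives $A_N\ge0$. Consider the method
$$x_k=\frac1{A_k}\sum_{j<k}t_j\Big(\frac{h_k}{w_{i_j}(k)}\,y_j-\theta_{i_j}^2x_j\Big),\qquad y_k=G_{i_k}x_k.\tag{1.6}$$
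The terms containing $y_j$ are omitted if $h_k=0$, and $x_k=0$ if $A_k=0$.

**Lemma 1.3.** *For admissible weights, method (1.6) satisfies $A_N\|x_N-x^*\|^2\le\|x^*\|^2$.*

**Proof.** Define
$$Q_k(x)=\|x\|^2-\sum_{j<k}t_j\theta_{i_j}^2\|x-x_j\|^2+\min_{u_1+\dots+u_m=x}\ \sum_{j<k}t_j\|u_{i_j}-y_j\|^2.$$
If $h_k=0$, the minimum does not depend on $x$. Otherwise it equals $h_k\|x-\sum_{j<k}t_jy_j/w_{i_j}(k)\|^2$ plus a constant. Thus $Q_k$ is quadratic with leading term $A_k\|x\|^2$, and $x_k$ is its minimizer when $A_k>0$. In particular, $Q_k\ge0$ implies $Q_k(x)\ge A_k\|x-x_k\|^2$, and then
$$Q_{k+1}(x)\ge Q_k(x)-t_k\theta_{i_k}^2\|x-x_k\|^2\ge0.$$
Since $Q_0\ge0$, induction gives $Q_N(x^*)\ge A_N\|x^*-x_N\|^2$. On the other hand, the choice $u_i=G_ix^*$ gives $Q_N(x^*)\le\|x^*\|^2$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $\theta_1=\dots=\theta_m=\theta<1/m$, let $\rho$ be given by (1.3), and let $\Omega_N$ be the set of all words of length $N\ge m$. Then*
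$$\rho^N\le\mathcal E(\Omega_N)\le\frac{\rho^{N-m+1}}{\sqrt{1-\rho^2}}.$$
*The lower bound holds for affine systems. The upper bound is achieved by (1.6) in the cyclic order, with weights that do not depend on $N$.*

**Proof.** We proceed in four steps. Write $\Sigma_p=1+\rho^2+\dots+\rho^{2p-2}$, with $\Sigma_0=0$.

*Step 1. The upper bound.*

Use the cyclic order. Let $L_k=L_0\rho^{-2k}$, where $L_0$ is chosen so that $\theta^2(L_0+\dots+L_{m-1})=1$. Put $t_k=L_k$ for $k<m$ and $t_k=L_k-L_{k-m}$ for $k\ge m$.

For $k<m$ we have $a_{k+1}\le1$. For $k\ge m$, the numbers $w_i(k)$ are $L_{k-m},\dots,L_{k-1}$. Using $\theta\Sigma_m=\rho^m$, we obtain
$$a_k=\rho^{-2(k-m)},\qquad h_k=\frac{L_{k-m}}{\Sigma_m}=\theta^2L_k\Sigma_m=\rho^{-2(k-m+1)}.$$
Thus (1.5) holds and $A_N=1+(1-\rho^2)\rho^{-2(N-m+1)}$. Lemma 1.3 gives the upper bound.

*Step 2. The data for the lower bound.*

Define
$$\gamma_p=\theta\rho^{2p-2-m}\quad(1\le p\le m),\qquad R_p=\theta^2\big(\rho^{2(p-m)}-1\big)\Sigma_p\quad(0\le p\le m).$$
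Then $\sum_p\gamma_p=1$ by (1.3). Also $R_p\ge0$ and $R_0=R_m=0$. The identities $\Sigma_p-\Sigma_{p-1}=\rho^{2p-2}$ and $\Sigma_p-\rho^2\Sigma_{p-1}=1$ give
$$R_p-\rho^2R_{p-1}+\theta^2=\rho^2\gamma_p^2.\tag{2.1}$$

Fix $\omega\in\Omega_N$. We work in stages $k=0,1,2,\dots$ and keep a queue $(\pi_1,\dots,\pi_m)$, initially $(1,\dots,m)$. At the end of stage $k$, the index $i_k$ moves to the back. The queue therefore lists the indices by their last occurrence, with unused indices first. For $k\ge N$, we let $i_k$ be the index at the front. Every index then occurs infinitely often.

After stage $k$ we shall have nonnegative numbers $b_i(j)$, $-1\le j\le k$, and $g_i(j)$, $0\le j\le k$, which depend only on $i_0,\dots,i_k$. With
$$c_i(j)=b_i(j-1)-b_i(j)+\theta^2\rho^{2j-2},$$
they will satisfy:

(a) $\sum_ig_i(j)=\rho^j$ and $g_i(j)^2\le c_i(j)$ for $0\le j\le k$;

(b) $b_{i_j}(j)=0$ for $0\le j\le k$;

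(c) $b_{\pi_p}(k)=\rho^{2k}R_p$ for $1\le p\le m$.

Later stages may revise these numbers, subject to one restriction:

(d) the numbers $g_{i_k}(j)$, $j\le k$, are never revised after stage $k$.

We start with $b_p(-1)=\rho^{-2}R_p$, so that (c) holds for $k=-1$.

*Step 3. The construction at stage $k$.*

First put
$$b_{\pi_p}(k)=\rho^{2k}R_{p-1},\qquad g_{\pi_p}(k)=\rho^k\gamma_p.$$
By (2.1), and by (c) for the preceding stage, condition (a) holds for $j=k$. Moreover, $b_{\pi_1}(k)=0$.

Let $i_k=\pi_n$. We pass this zero from $\pi_1$ to $\pi_n$ by making the following exchange for $p=1,\dots,n-1$ in succession.

Put $i=\pi_p$ and $i'=\pi_{p+1}$. Let $\tau$ be the last stage before $k$ at which $i'$ occurred, with $\tau=-1$ if there is none. Since $i$ precedes $i'$ in the queue, neither index occurs at a stage strictly between $\tau$ and $k$. For $\tau\le j\le k$, make the replacement
$$\big(b_i(j),b_{i'}(j)\big)\longmapsto\big(\max\{b_i(j),b_{i'}(j)\},\ \min\{b_i(j),b_{i'}(j)\}\big).$$
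If $\tau\ge0$, nothing changes at $j=\tau$, because $b_{i'}(\tau)=0\le b_i(\tau)$. Hence (b) is preserved for $j<k$, and $c_i(j),c_{i'}(j)$ can change only for $\tau<j\le k$.

Fix such a $j$. Let $D$ and $D'$ be the old values of $b_i-b_{i'}$ at $j-1$ and at $j$. The sum $c_i(j)+c_{i'}(j)$ is unchanged, while $|c_i(j)-c_{i'}(j)|$ changes from $|D-D'|$ to
$$\big||D|-|D'|\big|\le|D-D'|.$$
So both numbers remain nonnegative, and $\sqrt{c_i(j)}+\sqrt{c_{i'}(j)}$ does not decrease. We can therefore redistribute the sum $g_i(j)+g_{i'}(j)$ between its two nonnegative terms so that (a) holds again. This respects (d), since $j>\tau$.

At $j=k$, each exchange moves the zero one place back in the queue. After all exchanges,
$$b_{\pi_p}(k)=\begin{cases}\rho^{2k}R_p,&p<n,\\0,&p=n,\\\rho^{2k}R_{p-1},&p>n.\end{cases}$$
This gives (b) for $j=k$. Moving $\pi_n$ to the back gives (c), because $R_m=0$.

*Step 4. The mappings.*

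Let $g_i(j)$ now denote the final values, and put $x^\omega=\sum_{j\ge0}\rho^je_j$. Fix $i$, and let $k_1<k_2<\cdots$ be the stages at which it occurs. Set
$$s_l=\sum_{k_l\le j<k_{l+1}}\rho^je_j,\qquad u_l=\sum_{k_l<j\le k_{l+1}}g_i(j)e_j.$$
By (a) and (b),
$$\|u_l\|^2\le\sum_{k_l<j\le k_{l+1}}c_i(j)=\theta^2\|s_l\|^2.$$
Each of the families $(s_l)$ and $(u_l)$ is orthogonal. Hence
$$G_i^\omega x=\sum_{j\le k_1}g_i(j)e_j+\sum_{l\ge1}\frac{\langle x,s_l\rangle}{\|s_l\|^2}\,u_l$$
is affine and $\theta$-Lipschitz. We have $G_i^\omega x^\omega=\sum_jg_i(j)e_j$, so (a) shows that $x^\omega$ is the solution.

For $x\in E_{k_l}$, only the constant term and the terms with $u_1,\dots,u_{l-1}$ remain. Thus $G_i^\omega(E_{k_l})\subset E_{k_l+1}$. By (d), the restriction to $E_{k_l}$ depends only on $i_0,\dots,i_{k_l}$.

Multiply all constant terms by $\sqrt{1-\rho^2}$. The solution then has norm $1$ and distance $\rho^N$ from $E_N$. Lemma 1.1, with $d_k=k$, gives the lower bound. $\square$

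Accuracy $\varepsilon$ thus costs $s^{-1}\log(1/\varepsilon)$ evaluations, where $s=-\log\rho$, up to an additive term bounded independently of $\varepsilon$. Put $\kappa=1/(1-q)$. As $q\to1$, equation (1.4) gives $s+(m^2-1)s^2/6\sim1/\kappa$ uniformly in $m$, that is,
$$s^{-1}\sim\tfrac12\Big(\kappa+\sqrt{\kappa^2+\tfrac23(m^2-1)\kappa}\Big).$$
The corresponding quantity is asymptotic to $m\kappa$ for Picard's iteration and to $(m+1)\kappa/2$ for the estimate in [5].

We turn to two mappings with arbitrary constants. Since $\theta_1+\theta_2<1$, there are $\alpha,\beta>0$ with
$$\cosh\alpha=\frac{1+\theta_1^2-\theta_2^2}{2\theta_1},\qquad\cosh\beta=\frac{1+\theta_2^2-\theta_1^2}{2\theta_2}.$$
Define
$$\Phi(c)=\frac{\cosh\frac{\alpha+\beta-c}2}{\cosh\frac{\alpha+\beta+c}2},\qquad r_n=\Phi\big(\min\{n\alpha,\beta\}\big).$$

**Theorem 2.2.** *Let $m=2$ and $q=\theta_1+\theta_2<1$. For integers $n,K\ge1$, let $\Omega_{n,K}$ consist of all words with $nK$ letters $1$ and $K$ letters $2$. Then*
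$$(1-q)\,r_n^{K+1}\le\mathcal E(\Omega_{n,K})\le Mr_n^K,$$
*where $M$ depends only on $\theta_1,\theta_2,n$. The lower bound holds for affine systems. In particular, the optimal factor for one evaluation of each mapping is*
$$r_1=\max\Big\{\frac{\theta_1}{1-\theta_2},\ \frac{\theta_2}{1-\theta_1}\Big\}<\theta_1+\theta_2.$$

**Proof.** *Step 1. Two identities and a concavity property.*

The definitions give $\theta_1\cosh\alpha+\theta_2\cosh\beta=1$ and $\theta_1\sinh\alpha=\theta_2\sinh\beta$. Therefore, for every real $u$,
$$\cosh u=\theta_1\cosh(u\pm\alpha)+\theta_2\cosh(u\mp\beta).\tag{2.2}$$
Taking $u=\beta/2$ and the upper signs gives $\Phi(\alpha)=\theta_1/(1-\theta_2)$. By symmetry, $\Phi(\beta)=\theta_2/(1-\theta_1)$. Both numbers are less than $q$.

Put $\delta=(\alpha+\beta)/2$ and $\varphi=-\log\Phi$. Then $\varphi(0)=0$ and, for $c\ge0$,
$$2\varphi'(c)=\tanh(\delta+\tfrac c2)+\tanh(\delta-\tfrac c2)>0,$$
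$$4\varphi''(c)=\operatorname{sech}^2(\delta+\tfrac c2)-\operatorname{sech}^2(\delta-\tfrac c2)\le0.$$
So $\varphi$ is increasing and concave. The formula for $r_1$ follows.

*Step 2. The lower bound.*

Fix $\omega\in\Omega_{n,K}$, and let $d_k$ count the letters $1$ among $i_0,\dots,i_{k-1}$. Let $l_1,\dots,l_\nu$ be the lengths of the maximal runs of this letter. Then $\nu\le K+1$ and $\sum_jl_j=nK$.

Partition the coordinates $0,1,2,\dots$ into consecutive intervals of lengths $l_1,\dots,l_\nu,1,1,\dots$. Let $J$ be the isometry of $\ell^2$ that reverses each interval, and let $Ue_j=e_{j+1}$. Put
$$G_1^\omega x=(1-q)e_0+\theta_1Ux,\qquad G_2^\omega x=\theta_2Jx.$$
The solution has norm at most $1$. If $i_k=1$, conditions (i) and (ii) of Lemma 1.1 are immediate. If $i_k=2$, they hold because $\{0,\dots,d_k-1\}$ is a union of intervals belonging to completed runs.

We compute the coordinates $\xi_j$ of the solution. Put $\xi_{-1}=(1-q)/\theta_1$. On an interval $\{p+1,\dots,p+l\}$, the equations are
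$$\xi_{p+j}=\theta_1\xi_{p+j-1}+\theta_2\xi_{p+l+1-j},\qquad1\le j\le l.$$
Let $u_j=(j-\frac{l+1}2)\alpha-\frac\beta2$, so that $u_j+\beta=-u_{l+1-j}$. By (2.2), the equations are solved by $\xi_{p+j}=\xi_p\cosh u_j/\cosh u_0$. In particular,
$$\xi_{p+l}=\Phi(l\alpha)\,\xi_p.$$
The resulting sequence is eventually geometric with ratio $\Phi(\alpha)<1$, so it is the solution in $\ell^2$. Since $\Phi(\alpha)\ge\theta_1$,
$$\operatorname{dist}(x^\omega,E_{nK})\ge\xi_{nK}\ge(1-q)\prod_{j=1}^\nu\Phi(l_j\alpha).$$
Pad the list $(l_j)$ with zeros to length $K+1$. Concavity and monotonicity give $\sum_j\varphi(l_j\alpha)\le(K+1)\varphi(n\alpha)$. Hence Lemma 1.1 yields
$$\mathcal E(\Omega_{n,K})\ge(1-q)\Phi(n\alpha)^{K+1}.$$

Now interchange the two indices. The runs of the letter $2$ have total length $K$, and $\varphi(l\beta)\le l\varphi(\beta)$. The same construction gives $\mathcal E(\Omega_{n,K})\ge(1-q)\Phi(\beta)^K$. Together these estimates prove the lower bound.

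*Step 3. The upper bound.*

The function $X(u)=\cosh(u+\delta)/\cosh(u-\delta)$ is strictly increasing, and $X(-u)=1/X(u)$. By (2.2),
$$\theta_1X(u+\alpha)+\theta_2=\frac{\cosh(u+\delta)}{\cosh(u+\alpha-\delta)}=\Big(\frac{\theta_1}{X(u)}+\theta_2\Big)^{-1}.$$
Say that the accumulated weights are in position $u$ if $\theta_1w_1/(\theta_2w_2)=X(u)$. In that case the quantities $a_k,h_k$ of Section 1 equal
$$a=\theta_2w_2\big(\theta_1X(u)+\theta_2\big),\qquad h=\theta_2w_2\big(\theta_1X(u+\alpha)+\theta_2\big)>a.\tag{2.3}$$
Thus an evaluation of $G_1$ may raise $w_1$ so as to increase the position by any amount up to $\alpha$, while keeping $a_{k+1}\le h_k$. By symmetry, an evaluation of $G_2$ may raise $w_2$ so as to decrease the position by any amount up to $\beta$.

Put $c=\min\{n\alpha,\beta\}$. Use $K$ cycles, each consisting of $n$ evaluations of $G_1$ followed by one of $G_2$. In the first cycle, choose any nonnegative weights that end in position $-c/2$ with $a=1$. They satisfy (1.5). Let $D>0$ be the resulting value of $h-a$.

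In each later cycle, move to position $c/2$ in $n$ equal steps and return to $-c/2$ in one step. Since $X(-c/2)=r_n$, this multiplies both $w_1$ and $w_2$ by $r_n^{-2}$. Therefore $A_N=1+Dr_n^{-2(K-1)}$, and Lemma 1.3 completes the proof. $\square$

For a prescribed order, method (1.6) with the best weights is optimal for every $N$, with no loss even in the constant. The example comes from duality, in the spirit of the work of Drori and Taylor [11,12] on convex minimization.

**Theorem 2.3.** *Let $\theta_1+\dots+\theta_m<1$, let $\omega$ be any word of length $N$, and let $A^*$ be the maximum of $A_N$ over all admissible weights. Then*
$$\mathcal E(\{\omega\})=(A^*)^{-1/2}.$$
*The value is the same if only affine systems are allowed.*

**Proof.** Let $\Delta$ be the probability simplex in $\mathbb R^m$. Then
$$h_k=\min_{p\in\Delta}\sum_ip_i^2w_i(k),\tag{2.4}$$
so $h_k$ is continuous, concave and positively homogeneous in $t$. Condition (1.5) bounds each $t_k$ in terms of the preceding weights. Hence the maximum exists, and $t=0$ shows that $A^*\ge1$. Lemma 1.3 gives the upper bound.

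The point $t=0$ satisfies (1.5) strictly. The Lagrange multiplier theorem therefore gives $\sigma_0,\dots,\sigma_{N-1}\ge0$ such that, with $\sigma_N=1$ and $a_{N+1}=a_N$,
$$\sum_{k=0}^N\sigma_k(1+h_k-a_{k+1})\le A^*,\qquad\forall t\ge0.$$
Taking $t=0$ gives $\sum_k\sigma_k\le A^*$. Homogeneity gives $\sum_k\sigma_k(h_k-a_{k+1})\le0$ for all $t\ge0$.

Substitute (2.4), with one vector $p_k\in\Delta$ for each $k$, and restrict $t$ to the unit simplex. The resulting expression is convex in $(p_k)$ and linear in $t$. By the minimax theorem, a single choice of $p_0,\dots,p_N$ makes it nonpositive for all such $t$. At the vertices of the simplex, this says
$$\sum_{k>j}\sigma_kp_{k,i_j}^2\le\theta_{i_j}^2\sum_{k\ge j}\sigma_k,\qquad0\le j<N.\tag{2.5}$$
Put
$$x^\omega=\sum_{k=0}^N\sqrt{\sigma_k/A^*}\;e_k,\qquad u_i=\sum_{k=0}^Np_{k,i}\sqrt{\sigma_k/A^*}\;e_k.$$
Then $\|x^\omega\|\le1$ and $\sum_iu_i=x^\omega$, and (2.5) reads
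$$\operatorname{dist}(u_{i_j},E_{j+1})\le\theta_{i_j}\operatorname{dist}(x^\omega,E_j).$$
Lemma 1.2 provides affine $\theta_i$-Lipschitz mappings with $G_i^\omega x^\omega=u_i$ and $G_i^\omega(E_j)\subset E_{j+1}$ whenever $i_j=i$. For an index that does not occur in $\omega$, take the constant mapping $u_i$. Since $\operatorname{dist}(x^\omega,E_N)=(A^*)^{-1/2}$, Lemma 1.1 gives the lower bound. $\square$

We end by returning to problem (1.1).

**Corollary 2.4.** *Let $\lambda,\theta_1,\theta_2>0$, $\theta_1+\theta_2<1$, and let $r_1$ be as in Theorem 2.2.*

(i) *For every $C$ and all $T_1,T_2$ satisfying (1.2), one can compute, from $K$ evaluations of each mapping at points of $C$, a point $u_K\in C$ with*
$$\|u_K-u^*\|\le Mr_1^K\,\|T_1u^*-\lambda T_2u^*\|.$$
*Here $u^*$ is the solution of (1.1), and $M$ depends only on $\theta_1,\theta_2$.*

(ii) *Let $C=H$. For every deterministic method using at most $K$ evaluations of each mapping, there are affine strongly monotone mappings $T_1,T_2$ satisfying (1.2) such that $\|u^*\|\le1$ and the error is at least $(1-\theta_1-\theta_2)\,r_1^{K+1}$.*

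**Proof.** For (i), put $G_1=(T_1-I)P_C$ and $G_2=(I-\lambda T_2)P_C$. The solution of this system is $x^*=T_1u^*-\lambda T_2u^*$, and $u^*=P_Cx^*$. Apply Lemma 1.3 with the weights from the proof of Theorem 2.2 for $n=1$, and take $u_K=P_Cx_{2K}$.

For (ii), put $T_1=I+G_1$ and $T_2=(I-G_2)/\lambda$. Evaluating $T_i$ is equivalent to evaluating $G_i$, and (1.1) becomes $u=G_1u+G_2u$. The mappings are strongly monotone with constants $1-\theta_1$ and $(1-\theta_2)/\lambda$. The lower bound of Theorem 2.2 now applies. $\square$

The mappings in (ii) are strongly monotone and Lipschitz, hence relaxed cocoercive as in [1]. The optimality statement concerns the class (1.2), on which the proof in [1] rests. The explicit formulas for $\theta_1,\theta_2$ in [1] may overestimate the true Lipschitz constants, and we do not claim optimality for the smaller class obtained by fixing the cocoercivity parameters.

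## References

[1] Y. Qing, Some results on nonexpansive and relaxed cocoercive mappings, J. Nonlinear Funct. Anal. 2013 (2013), Article ID 5.

[2] A.S. Nemirovsky, On optimality of Krylov's information when solving linear operator equations, J. Complexity 7 (1991), 121-130.

[3] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th Int. Conf. Machine Learning, PMLR 162 (2022).

[4] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[5] A. Mokhtari, M. Gürbüzbalaban, A. Ribeiro, Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate, SIAM J. Optim. 28 (2018), 1420-1447.

[6] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

[7] X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, arXiv:2310.02987 (2023).

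[8] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038 (2026).

[9] E.C. Lance, Some properties of nest algebras, Proc. London Math. Soc. 19 (1969), 45-68.

[10] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[11] Y. Drori, A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020), 183-220.

[12] Y. Drori, A.B. Taylor, On the oracle complexity of smooth strongly convex minimization, J. Complexity 68 (2022), Article 101590.
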